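# When Is a Presidential Debate Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

Presidential debates are surrounded by negotiations, refusals and endorsements. We ask when any of these can serve voters better than the debate alone. Two candidates privately know their qualities, which are independent and have densities. The margin of victory in the debate is the gap between the qualities plus independent noise with a bounded, continuous and positive density. Means are finite, moves are costless and there are no transfers. We show that no procedure improves on a mandatory debate if and only if each quality is infinitely divisible with no upward jumps and the noise is, up to a shift, a convolution power of the gap. In this class, which contains the normal model, even a voter who can commit gains nothing, and any equilibrium in which the debate is sometimes skipped is strictly worse for her. Outside it, and in particular whenever a quality is bounded below, a moderator can add to the debate an endorsement, based on confidential interviews, that is informative in equilibrium.

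## 1. Introduction

Much of a presidential debate takes place off the stage. Campaigns bargain over its terms, threaten to withdraw and brief journalists in private. Countries differ in how much room they leave for this. In the US the candidates negotiate, while Argentina has made participation compulsory. Candidates know more about themselves than voters do, so their maneuvers could reveal something that the debate does not.

Klunover and Morgan (2020) study the simplest such maneuver. An incumbent of known quality and a privately informed challenger each announce whether they are willing to debate, and in equilibrium the announcements are uninformative. They leave open whether this survives even a negotiation over who announces first, and they note that the incumbent need not be the better known candidate.

We take up the two questions behind their analysis: 1) When can anything that candidates say or do add to the information in a debate? and 2) When is a mandatory debate the best institution available to voters?

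We let both candidates have private information, and we let the debate produce a margin of victory equal to the quality gap plus noise. Rather than fixing a negotiation game, we allow every game with costless moves and no transfers. This includes games with many rounds, private messages and a moderator who can cancel the debate or conceal its result.

Our main result, Proposition 1, answers both questions with one condition, under the regularity assumptions of section 2. Think of a candidate's quality as a record that accumulates through small fluctuations and occasional gaffes, but never through sudden triumphs. Think of the noise in the debate as a further stretch of the same two processes. If the distributions have this form, no procedure beats a mandatory debate, even if the voter can commit to how she will vote. If they do not, the voter can do strictly better without any commitment on her part. It is enough for a moderator to interview the candidates in private, watch the debate and endorse one of them.

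Normal distributions satisfy the condition, while qualities that are bounded below never do. Moreover, the condition cannot be checked from the joint distribution of the quality gap and the margin. Two elections can pose exactly the same inference problem, with talk worthless in one and valuable in the other.

After a review of related work, section 2 sets out the model. Section 3 gives the characterization and examines the size of the gain from talk. Section 4 returns to debates that reveal only a winner, and section 5 concludes.

**Review of the literature**

Our candidates have transparent motives in the sense of Lipnowski and Ravid (2020). Corrao and Dai (2026) characterize mediation with one such sender, and Dai and Merotto (2026) determine when mediation is informative in linear-quadratic games. The closest paper is Kattwinkel, Niemeyer, Preusser and Winter (2026), who study two agents with opposed interests and no outside signal. They show that the decision maker cannot gain from communication when her payoff is additive in the agents' information, as it is here. We borrow their idea of decisions that respond only to the interaction between two reports, and their matching-pennies construction. With a debate, however, the payoff from a report depends on the true type. Incentive constraints then need not bind, and the resulting inequalities produce our asymmetry between upward and downward jumps.

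A second literature gives a decision maker without transfers a noisy signal of an agent's type (Bloch, Dutta and Dziubiński, 2023; Kattwinkel and Knoepfle, 2023; Pereyra and Silva, 2023). Silva (2024) shows that, with one agent and a binary decision, the value of communication turns on an affiliation condition. Here there are two rivals and the voter's preferences are subject to a shock, and a monotone likelihood ratio no longer makes communication useless. We know of no earlier characterization of the value of communication in terms of infinite divisibility.

Our probabilistic tools are classical. The link between linear posterior means and convolution powers is known (Kagan, Linnik and Rao, 1973; Akyol, Viswanatha and Rose, 2012). So are Stein identities for infinitely divisible laws (Arras and Houdré, 2019) and the link between maximum principles and Lévy processes (Courrège, 1966). Our contribution is to show that incentive compatibility leads to exactly these structures, and that the voter's power to commit does not affect the characterization.

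## 2. The Model

A challenger and an incumbent privately know their qualities, $q_C$ and $q_I$. These have densities $p_C$ and $p_I$ on $\mathbb R$, with arbitrary supports. If a debate is held, the challenger's margin of victory is

$$Y=D+\eta,\qquad\text{where } D=q_C-q_I, \tag{1}$$

as in the tournaments of Lazear and Rosen (1981). The noise $\eta$ has a bounded, continuous and everywhere positive density $\varphi$.

*2.1 The voter*

The voter receives $q_C$ if she elects the challenger and $q_I+\varepsilon$ if she elects the incumbent. The shock $\varepsilon$ has a distribution function $G$ that is continuous and strictly increasing on $\mathbb R$. The variables $q_C,q_I,\eta,\varepsilon$ are independent and have finite means.

Let $d^{el}$ be the voter's expectation of $D$ on Election Day. She elects the challenger when $d^{el}>\varepsilon$, which happens with probability $G(d^{el})$. Up to a constant, her welfare is

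$$W=E\big[(D-\varepsilon)\mathbf 1\{\text{the challenger is elected}\}\big]. \tag{2}$$

*2.2 Timeline*

1. Each candidate learns her quality.
2. The candidates play a *protocol*, during which the debate may be held.
3. The voter learns $\varepsilon$ and votes.

A protocol is any game with finitely many stages, played by the candidates and a moderator who follows fixed, possibly random, rules. The rules determine the available moves, whether and when the debate is held, and what the candidates and the voter observe. They may depend on past moves and, once the debate has been held, on $Y$. They have no other access to the qualities. Moves are costless, there are no transfers, and all rules and strategies are measurable.

One example is the game of Klunover and Morgan, in which each candidate announces P (participate) or NP and only the winner of the debate is disclosed. Another is an *endorsement protocol*. Here each candidate privately reports her quality to the moderator, the debate is held and $Y$ is made public, and the moderator then endorses one candidate.

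*2.3 Candidates*

Each candidate maximizes her probability of being elected. In an *equilibrium*, almost every type of each candidate does so, and the voter follows Bayes' rule on the equilibrium path. In an *equilibrium with commitment*, the voter may instead follow any voting rule, fixed in advance, that depends on her observations and on $\varepsilon$. Every equilibrium is also an equilibrium with commitment.

A *rule* is a bounded Borel function $h(x,z,y)$ of the challenger's report, the incumbent's report and the margin. Define

$$U_C(x'|x)=E\,h(x',q_I,x-q_I+\eta),\qquad U_I(z'|z)=E\,h(q_C,z',q_C-z+\eta).$$

The rule is *incentive compatible* (IC) if

$$U_C(x|x)\ge U_C(x'|x)\quad\text{and}\quad U_I(z|z)\le U_I(z'|z) \tag{3}$$

for all $x,x'$ and $z,z'$ in sets of types that have probability one.

Given an equilibrium with commitment, let $a(x,z,y,\varepsilon)$ be the probability that the challenger is elected when the candidates use the strategies of types $x$ and $z$, the shock is $\varepsilon$, and the margin would be $y$ if the debate were held. Any type can imitate any other. Hence the *induced rule* $h=\int a\,dG(\varepsilon)$ is IC.

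## 3. Results

*3.1 A mandatory debate*

Suppose first that the debate is compulsory and that the voter observes $Y$ and nothing else. The density of $Y$ is $f(y)=E\varphi(y-D)$, and her expectation of $D$ is

$$m(y)=E[D\varphi(y-D)]/f(y).$$

Both functions are continuous. Her welfare is $W_m=E\Phi(m(Y))$, where $\Phi(d)=E(d-\varepsilon)^+$. Since $\Phi'=G$, the function $\Phi$ is strictly convex.

A protocol can help only by correcting the error $D-m(Y)$. We therefore define the *gain* of a rule as

$$\Gamma(h)=E\big[h(q_C,q_I,Y)\,(D-m(Y))\big]. \tag{4}$$

Writing $W=E[(m(Y)-\varepsilon)a]+\Gamma(h)$ gives the following.

**Fact 1** *In an equilibrium with commitment with induced rule $h$, we have $W\le W_m+\Gamma(h)$. Equality holds if and only if, almost surely, the challenger is elected exactly when $m(Y)>\varepsilon$.*

*3.2 Equilibrium*

Recall that a Lévy process starts at zero and has stationary independent increments.

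**Condition L** *There are a number $t>0$ and independent Lévy processes $L_C$ and $L_I$ with no upward jumps such that $q_i$ is distributed as $L_i(1)$ for $i=C,I$, and $\eta$ is distributed as $L_C(t)-L_I(t)$ plus a constant.*

***Lemma 1*** *Under Condition L, $m$ is affine with slope $1/(1+t)$, and $\Gamma(h)\le0$ for every IC rule $h$.*

Proofs are collected in the appendix. The idea here is that a gaffe can be either a real flaw or a slip on the night. Under Condition L the odds between the two are the same for gaffes of every size. The voter would like to punish flaws more than slips. But a candidate with a flaw can always claim that it was a slip, so on average an admitted flaw must be treated at least as well. Any use of the reports therefore works weakly against the voter. With upward jumps, the corresponding constraint would point in the direction that she favors.

***Lemma 2*** *If Condition L fails, there is an IC rule with positive gain that is continuous in $y$ and vanishes for $y$ outside a bounded set.*

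The proof uses two kinds of rules. The first responds only to an interaction between the reports, so that neither candidate cares what she reports. Some such rule has positive gain unless $m$ is affine. The second rewards a candidate for her performance and charges her what a randomly drawn candidate would have earned with the luck that she claims to have had. If no IC rule of this kind has positive gain either, her quality satisfies a maximum principle, which forces Condition L.

A voter who cannot commit need not follow such a rule. The next lemma removes this obstacle.

***Lemma 3*** *Given a rule with the properties in Lemma 2, some endorsement protocol has a truthful equilibrium in which $d^{el}\ne m(Y)$ with positive probability.*

The moderator first uses interactions to spread the gain, so that the rule is positively correlated with $D$ at every margin at which it is used. He then blurs his endorsement until the voter's own response reproduces the rule on a smaller scale.

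Together the lemmas give our main result.

***Proposition 1*** *Under the assumptions of section 2, the following are equivalent:*

*(i) Condition L holds.*

*(ii) In every equilibrium with commitment of every protocol, $W\le W_m$.*

*(iii) In every equilibrium of every protocol in which the voter always observes $Y$, we have $d^{el}=m(Y)$ almost surely.*

*If they hold, then $W<W_m$ in every equilibrium, with or without commitment, in which the debate is skipped with positive probability. If they fail, some endorsement protocol has a truthful equilibrium with $W>W_m$.*

The characterization does not depend on $G$. We note three consequences.

First, Condition L holds when the qualities and the noise are normal, with $t=\operatorname{Var}\eta/\operatorname{Var}D$. A mandatory debate is then optimal among all protocols. Whatever a refusal reveals, it never makes up for the lost debate.[1]

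Second, a nondegenerate infinitely divisible law with no upward jumps is unbounded below (Sato, 1999, Theorem 24.7). If either quality is bounded below, an informative endorsement therefore exists for every noise distribution that we allow.[2]

Third, let $\eta$ have density $e^{-|\eta|}/2$. If $-q_C$ and $-q_I$ are standard exponential, Condition L holds with $t=1$ and talk is worthless. If $q_C$ and $q_I$ are standard exponential, talk is valuable. The pair $(D,Y)$ has the same distribution in both cases.

---

[1] The proof of Lemma 1 does not use the densities of the qualities, so this conclusion also holds when the incumbent's quality is commonly known. Lemmas 2 and 3 use private information on both sides.

[2] The effect of the endorsement on winning probabilities can be made uniformly small. Hence, if every type prefers debating to refusing by an amount bounded away from zero, the endorsement can be added without making the debate compulsory.

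---

*3.3 Information analysis*

Proposition 1 does not say how much is gained when Condition L fails, and the gain from the endorsement that we construct may be small. We now show that every protocol gains little near the normal model, while elsewhere a committed voter can gain a great deal.

Let $W_F=E\Phi(D)$ be welfare under full information. Write $\sigma^2=\operatorname{Var}D$, $v=\operatorname{Var}\eta$ and $\mathcal I=\int(\varphi')^2/\varphi$, and define the Stein kernel of $q_i$ by

$$\tau_i(x)=\frac1{p_i(x)}\int_x^\infty (w-Eq_i)\,p_i(w)\,dw .$$

***Proposition 2***

*(i) Suppose that $\sigma^2$ and $v$ are finite, each $p_i$ is positive on an interval and zero outside it, $\varphi$ is absolutely continuous with $\mathcal I<\infty$, and $G$ has a density bounded by $\bar g$. Then in every equilibrium with commitment of every protocol,*

$$W-W_m\le\frac{\bar g}{2}\Big(\frac{v}{\sigma^2+v}\Big)^2\Big[\mathcal I\big(\operatorname{Var}\tau_C(q_C)+\operatorname{Var}\tau_I(q_I)\big)+\sigma^4\Big(\mathcal I-\frac1v\Big)\Big]. \tag{5}$$

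*(ii) For every $\rho<1$ there are distributions satisfying the assumptions of section 2, a protocol, and an equilibrium with commitment in which $W-W_m>\rho\,(W_F-W_m)$.*

For normal distributions each $\tau_i$ is constant and $\mathcal I=1/v$, so the bound is zero. Its proof resembles that of the van Trees inequality (Gill and Levit, 1995). Part (ii) uses nearly bounded noise, which allows incentives to be provided by events that almost never occur, as in Mirrlees (1999).

## 4. Debates that reveal only a winner

We now replace (1) with the technology of Klunover and Morgan, while keeping private information on both sides. The challenger wins a mandatory debate with probability $\theta(q_C,q_I)$, and only the winner is observed, even by the moderator. The function $\theta$ is continuous on $[0,\infty)\times(0,1]$, with $\theta(0,z)=0$. It is strictly increasing in $x$, and strictly decreasing in $z$ for $x>0$. The challenger's quality has a positive density on $(0,\infty)$, and the incumbent's has a density on $(0,1]$.

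Call an equilibrium *informative* if, with positive probability, $d^{el}$ differs from the expectation of $D$ given only the winner. By strict convexity of $\Phi$, the voter is then strictly better off than with the debate alone.

***Proposition 3*** *In this setting:*

*(i) Some endorsement protocol has an informative equilibrium.*

*(ii) If $\theta(x,z)=x/(x+z)$, no moderator is needed. The game in which the candidates simultaneously make one public binary announcement before the debate has an informative equilibrium.*

In part (ii), neither announcement means anything by itself. The voter learns from whether they agree.

## 5. Conclusion

When the margin of a debate is the quality gap plus noise, we have identified exactly when the debate alone is the best that voters can obtain. In the normal model and its relatives with gaffes, no negotiation, mediation or commitment improves on compulsory participation. In all other cases that satisfy our assumptions, an intermediary can make credible use of what the candidates know about themselves. The optimal protocol in those cases remains to be found.

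## Appendix

Except in the proof of Proposition 3, we subtract the means from $q_C$, $q_I$ and $\eta$ and shift $\varepsilon$ accordingly. This affects neither Condition L nor any of the claims.

**Proof of Lemma 1:** We may write $\eta=\eta_C-\eta_I$, where $\eta_i$ is distributed as $L_i(t)$, and $q_C,q_I,\eta_C,\eta_I$ are independent with mean zero. Fix a candidate $i$ and write $(q,\zeta)$ for $(q_i,\eta_i)$. Let $B$ be a bounded Borel function such that $EB(x,x+\zeta)\ge EB(x',x+\zeta)$ for all $x,x'$ in a set $S$ with $P(q\in S)=1$. Put $\hat B=B(q,q+\zeta)$. We claim that

$$E[\hat B\,(tq-\zeta)]\le0. \tag{6}$$

Define

$$R(u)=E\big[B(q+u,q+u+\zeta)-B(q,q+u+\zeta)\big].$$

Then $R(u)\ge0$ whenever $q+u\in S$ almost surely.

Let $q$ have Gaussian variance $\omega\ge0$ and Lévy measure $\nu$, which is carried by $(-\infty,0)$. In the Lévy–Itô decompositions of $q$ and $\zeta$, let $N$ and $N'$ be the Gaussian parts, and let $V_\delta$ and $V'_\delta$ be the sums of the jumps below $-\delta$. The compensating drifts cancel, so

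$$tq-\zeta=(tN-N')+\lim_{\delta\to0}\,(tV_\delta-V'_\delta)\quad\text{in }L^1 .$$

A compound Poisson variable $V$ with finite mean and jump intensity $\mu$ satisfies $E[VF(V)]=\int u\,EF(V+u)\,\mu(du)$ for bounded $F$. This is Mecke's formula (Last and Penrose, 2017, Theorem 4.1). We apply it conditionally on the other components. Applied to the indicator of $q\notin S$, it shows that $q+u\in S$ almost surely for $\nu$-almost every $u$. Applied to $\hat B$, once for $V_\delta$ and once for $V'_\delta$, it gives

$$E[\hat B\,(tV_\delta-V'_\delta)]=t\int_{u<-\delta}uR(u)\,\nu(du)\le0 .$$

If $\omega=0$, this proves (6). If $\omega>0$, then $q$ has a positive density, so $R(u)\ge0=R(0)$ for all $u$. Shifting $N$ or $N'$ by $u$ gives

$$R(u)=E\Big[\hat B\Big(e^{uN/\omega-u^2/(2\omega)}-e^{uN'/(t\omega)-u^2/(2t\omega)}\Big)\Big].$$

Hence $0=R'(0)=E[\hat B(tN-N')]/(t\omega)$, and (6) follows.

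Now let $h$ be IC. Apply (6) to the challenger with $B(x,w)=Eh(x,q_I,w-q_I-\eta_I)$, and to the incumbent with $B(z,w)=-Eh(q_C,z,q_C+\eta_C-w)$. Since $tD-\eta=(1+t)D-Y$, the two inequalities add up to

$$E\big[h(q_C,q_I,Y)\big((1+t)D-Y\big)\big]\le0 .$$

Every bounded function of $y$ alone is IC, and so is its negative. Hence $m(y)=y/(1+t)$, and the last inequality reads $\Gamma(h)\le0$. QED

**Proof of Lemma 2:** For any rule, $\Gamma(h)=\int c_h(y)\,dy$, where

$$c_h(y)=\iint h(x,z,y)\,(x-z-m(y))\,p_C(x)p_I(z)\varphi(y-x+z)\,dx\,dz .$$

*Step 1: Rules that leave both candidates indifferent.* Choose bounded sets $A_C$ and $A_I$ of positive Lebesgue measure on which $p_C$ and $p_I$, respectively, are bounded away from zero. By continuity of translation in $L^1$, there is $u_0>0$ such that $A_C\cap(A_C-u)$ and $A_I\cap(A_I+u)$ have positive measure for all $u\in(0,u_0)$.

Fix such a $u$. Let $\alpha$ and $\beta$ be bounded functions that vanish outside these two intersections, with $\int\beta=1$. Let $n$ be a bounded Borel function with bounded support. Define

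$$h_0(x,z,y)=\frac{\alpha(x)\beta(z)n(y)-[\alpha(x-u)\beta(z)+\alpha(x)\beta(z+u)]\,n(y-u)+\alpha(x-u)\beta(z+u)\,n(y-2u)}{p_C(x)\,p_I(z)\,\varphi(y-x+z)}, \tag{7}$$

with $h_0=0$ where the numerator is zero. Elsewhere the denominator is bounded away from zero, so $h_0$ is bounded.

Put $r=y-x+z$ and $Q(x,z)=\alpha(x)\beta(z)n(x-z+r)$. The numerator equals

$$Q(x,z)-Q(x-u,z)-Q(x,z+u)+Q(x-u,z+u).$$

For fixed $r$ it therefore integrates to zero in $x$, and also in $z$. When a challenger of type $x$ reports $x'$ against a truthful incumbent, the argument of $\varphi$ is $r=x-x'+\eta$, which is independent of $q_I$. Thus $U_C\equiv0$, and likewise $U_I\equiv0$.

Direct integration gives

$$c_{h_0}(y)=n(y)-2n(y-u)+n(y-2u)\quad\text{if }\textstyle\int\alpha=0\text{ and }\int x\alpha(x)\,dx=1, \tag{8}$$

and

$$\Gamma(h_0)=-\int n(y)\,[m(y)-2m(y+u)+m(y+2u)]\,dy\quad\text{if }\textstyle\int\alpha=1 .$$

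If the continuous function $m$ is not affine, the last bracket is not identically zero for some $u\in(0,u_0)$. A suitable continuous $n$ then proves the lemma. From now on we assume that $m$ is affine, so that $m(y)=by$.

*Step 2: The noise.* Let $\chi_C,\chi_I,\chi_D,\chi_\eta$ be the characteristic functions of $q_C,q_I,D,\eta$. They are continuously differentiable. Let $J$ be the largest open interval around zero on which none of them vanishes.

The identity $E[(D-bY)e^{isY}]=0$ reads $(1-b)\chi_D'\chi_\eta=b\chi_D\chi_\eta'$. Hence $(1-b)\log\chi_D=b\log\chi_\eta$ on $J$. Both logarithms have negative real parts for $s\ne0$, because $D$ and $\eta$ have densities. So $0<b<1$ and

$$\log\chi_\eta=t\log\chi_D\ \text{ on }J,\qquad t=(1-b)/b>0. \tag{9}$$

*Step 3: Rules that test one candidate.* For a real trigonometric polynomial $k$, let

$$h(x,z,y)=k(y+z)-E\,k(q_C+y-x+z),\qquad F(u)=E\,k(u+q_C+\eta). \tag{10}$$

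Then $U_C(x'|x)=Ek(x+\eta)-F(x-x')$ and $U_I\equiv0$. So (3) holds for all real types and reports if $F$ has a global minimum at zero.

Under truthful reports, $h=k(q_C+\eta)-E[k(q_C+\eta)\mid\eta]$, which has mean zero given $(q_I,\eta)$. Since $D-bY=(1-b)(q_C-q_I)-b\eta$, we obtain

$$\Gamma(h)=(1-b)\,E[q_C\,k(q_C+\eta)].$$

Take finitely many real numbers $s_j$ whose differences lie in $J$, and complex numbers $c_j$ with $\sum_jc_j=0$. Choose

$$k(w)=\sum_{j,l}c_j\bar c_l\,\frac{e^{i(s_j-s_l)w}}{\chi_C(s_j-s_l)\,\chi_\eta(s_j-s_l)} .$$

This function is real, and $F(u)=|\sum_jc_je^{is_ju}|^2\ge0=F(0)$. The rule is therefore IC. Its gain is $1-b$ times

$$\sum_{j,l}c_j\bar c_l\,\psi_C(s_j-s_l),\qquad\text{where }\psi_C(s)=\frac{E[q_Ce^{isq_C}]}{\chi_C(s)}=-i(\log\chi_C)'(s). \tag{11}$$

For the incumbent, use the rule $E\,k(q_I+x-z-y)-k(x-y)$. The same calculation, with $q_I-\eta$ in place of $q_C+\eta$, gives (11) with $\psi_I$ in place of $\psi_C$.

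*Step 4: One of these gains is positive.* Suppose that all the sums (11) are nonpositive for both candidates. We show that Condition L holds, contrary to hypothesis. Write $q,\chi,\psi$ for either candidate, and note that $\psi(0)=0$ and $\psi(-s)=\overline{\psi(s)}$.

For $s\in J$, use the three points $s/2,-s/2,0$. Nonpositivity says that the Hermitian $2\times2$ matrix with diagonal entries $2\operatorname{Re}\psi(s/2)$ and off-diagonal entry $2\psi(s/2)-\psi(s)$ is positive semidefinite. Hence $|\psi(s)|\le4|\psi(s/2)|$.

If $J$ were bounded, $\psi_C$ and $\psi_I$ would thus be bounded on $J$. So would $\log\chi_C$, $\log\chi_I$ and, by (9), $\log\chi_\eta$. None of the characteristic functions could then vanish at the endpoints of $J$, contradicting its maximality. Thus $J=\mathbb R$.

By Schoenberg's theorem, if a continuous Hermitian function $\psi$ on $\mathbb R$ has $\psi(0)=0$ and all the sums (11) are nonpositive, then $e^{-\psi}$ is the characteristic function of an infinitely divisible variable $\xi$ (Berg and Forst, 1975, §§7–8). Let $\xi$ have Lévy triplet $(\gamma,\omega,\Pi)$ and generator

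$$\mathcal AF(x)=\gamma F'(x)+\frac\omega2F''(x)+\int\big[F(x+u)-F(x)-uF'(x)\mathbf 1_{|u|\le1}\big]\Pi(du).$$

Since $\mathcal Ae^{isx}=-\psi(s)e^{isx}$, the definition of $\psi$ gives

$$E[qF(q)]+E[\mathcal AF(q)]=0 \tag{12}$$

for trigonometric polynomials $F$. By dominated convergence, (12) is preserved when $F,F',F''$ converge pointwise and remain uniformly bounded. Using Fejér means, periodic extensions and smooth cutoffs in turn, it extends to every $F$ for which $F,F',F''$ are bounded and continuous.

Fix $\lambda>0$ and let $F_M(x)=e^{\lambda x}/(1+e^{\lambda(x-M)})$, which increases to $e^{\lambda x}$ as $M\to\infty$. We have

$$0\le F_M'\le\lambda F_M,\qquad |F_M''|\le\lambda^2F_M,\qquad 0\le F_M(x+u)\le e^{\lambda|u|}F_M(x).$$

Hence $\mathcal AF_M\ge-CF_M$ for a constant $C$ that does not depend on $M$. By (12), $E[(q-C)F_M(q)]\le0$. Monotone convergence gives

$$E[(q-C)^+e^{\lambda q}]\le E[(C-q)^+e^{\lambda q}]<\infty,$$

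so $Ee^{\lambda q}<\infty$.

Next, $F_M$ is increasing and $Eq=0$, so $E[qF_M(q)]\ge0$ and therefore $E[\mathcal AF_M(q)]\le0$. As $M\to\infty$, we have $\mathcal AF_M(x)\to\kappa(\lambda)e^{\lambda x}$, where

$$\kappa(\lambda)=\gamma\lambda+\frac\omega2\lambda^2+\int\big(e^{\lambda u}-1-\lambda u\mathbf 1_{|u|\le1}\big)\Pi(du)\in(-\infty,\infty].$$

Fatou's lemma, with the integrable lower bound $-Ce^{\lambda q}$, gives $\kappa(\lambda)\le0$. But $\kappa(\lambda)=\log Ee^{\lambda\xi}$ (Sato, 1999, Theorem 25.17). As $\lambda>0$ was arbitrary, $\xi\le0$ almost surely.

A nonpositive infinitely divisible variable has an exponent of the form

$$-\psi(s)=-i\gamma_0s+\int_{u<0}(e^{isu}-1)\,\Pi(du),\qquad\gamma_0\ge0,\quad\int\min(1,|u|)\,\Pi(du)<\infty$$

(Sato, 1999, Theorem 24.11). Integrating $(\log\chi)'=i\psi$ yields

$$\log\chi(s)=-\frac{\gamma_0s^2}2+\int_{u<0}(e^{isu}-1-isu)\,\frac{\Pi(du)}{|u|}.$$

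This is the Lévy–Khintchine formula of a law with no upward jumps. It holds for both candidates, and (9) holds on all of $\mathbb R$. This is Condition L.

*Step 5: Restricting the rule to bounded margins.* We now have a bounded, uniformly continuous rule with positive gain that satisfies (3) for all real arguments. Define

$$T_C(x)=E\tanh(x-q_I+\eta),\qquad T_I(z)=E\tanh(q_C-z+\eta).$$

These functions are strictly monotone and 1-Lipschitz. Add to our rule $\delta>0$ times the quadratic scoring rule

$$h^*(x,z,y)=(\tanh y-T_I(z))^2-(\tanh y-T_C(x))^2, \tag{13}$$

with $\delta$ so small that the gain stays positive. Call the sum $h$. Under $h$, candidate $i$ of type $x$ who reports $x'$ against a truthful opponent loses at least $\delta(T_i(x)-T_i(x'))^2$.

For each integer $n\ge1$, let $w_n:\mathbb R\to[0,1]$ be continuous, compactly supported and equal to one on $[-n,n]$. Consider the zero-sum game in which reports lie in the grid $\{j/n:|j|\le n^2\}$ and the challenger receives $w_n(Y)h(x',z',Y)$. A Bayesian game with finitely many actions, independent types and bounded payoffs has an equilibrium in behavior strategies (Milgrom and Weber, 1985). Let $X_n$ and $Z_n$ be the equilibrium reports.

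Write $H(X,Z)=Eh(X,Z,Y)$. Each candidate could instead report the grid point nearest to her type. Moreover, $h$ is bounded and uniformly continuous, and $P(|Y|>n)\to0$. The two equilibrium inequalities therefore give

$$H(q_C,Z_n)\le H(X_n,q_I)+o(1).$$

Comparing each side with $H(q_C,q_I)$, we find

$$\delta E(T_C(X_n)-T_C(q_C))^2+\delta E(T_I(Z_n)-T_I(q_I))^2\le H(q_C,Z_n)-H(X_n,q_I)\le o(1).$$

By strict monotonicity, $X_n\to q_C$ and $Z_n\to q_I$ in probability.

Let $h_n(x,z,y)$ be the average of $w_n(y)h(x',z',y)$ over the equilibrium reports of types $x$ and $z$. This rule is IC, is continuous in $y$, and vanishes outside the support of $w_n$. Finally,

$$\Gamma(h_n)=E\big[w_n(Y)h(X_n,Z_n,Y)(D-m(Y))\big]\to\Gamma(h)>0 .$$

QED

**Proof of Lemma 3:** *Step 1: Making the gain positive at every margin.* Let $h$ be the given rule. The function $c=c_h$ is continuous by dominated convergence, has bounded support, and satisfies $\int c>0$. Let $\bar y=\int yc(y)\,dy/\int c$. Choose $\ell$ so large that $h$ vanishes for $y$ outside $K=[\bar y-\ell,\bar y+\ell)$. The least-squares affine approximation to $c$ on $K$ is the constant $\bar c=\int c/(2\ell)>0$.

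Let $u=2\ell/N$ for an integer $N$. The interval $K$ is the disjoint union of the progressions $y_j=y_0+ju$, $0\le j<N$, with $y_0\in[\bar y-\ell,\bar y-\ell+u)$. On each progression, let $\hat c$ be the least-squares affine fit to the values of $c$. Its normal equations consist of Riemann sums, which converge uniformly in $y_0$ as $N\to\infty$. We can therefore fix $N$ such that $u<u_0$ and $\hat c\ge\bar c/2$ throughout $K$.

The residuals $e_j=\hat c(y_j)-c(y_j)$ satisfy $\sum_je_j=\sum_jje_j=0$. Define

$$n(y_j)=\sum_{l\le j}(j-l+1)e_l,$$

and let $n=0$ outside $K$. Then $n$ is bounded and Borel, $n(y_{N-2})=n(y_{N-1})=0$, and

$$n(y_j)-2n(y_j-u)+n(y_j-2u)=e_j .$$

Add to $h$ the rule (7) built from this $n$, with $\alpha$ as in (8). The sum is IC and vanishes for $y\notin K$, and its function $c_h$ equals $\hat c$ on $K$.

Now subtract from this rule its conditional mean given $Y=y$ under truthful reports. This changes neither incentives nor $c_h$. After rescaling we have an IC rule, again called $h$, that vanishes for $y\notin K$ and satisfies

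$$|h|\le1,\qquad E[h\mid Y=y]=0,\qquad r(y):=E[hD\mid Y=y]=\frac{c_h(y)}{f(y)}\in[r_0,r_1]\ \text{ on }K, \tag{14}$$

for some $0<r_0\le r_1<\infty$.

*Step 2: The endorsement.* After reports $x,z$ and margin $y$, the moderator endorses the challenger with probability

$$\tfrac12\big(1+\lambda(y)h(x,z,y)\big),$$

where $\lambda(y)\in[0,1]$ and $\lambda=0$ outside $K$. Suppose that reports are truthful. By (14), each endorsement has probability one half given $y$. Bayes' rule gives $d^{el}=m(y)\pm\lambda(y)r(y)$, with the plus sign when the challenger is endorsed.

Given any reports and margin, the challenger is therefore elected with probability

$$\frac{G(m+\lambda r)+G(m-\lambda r)}2+\frac\lambda2\big[G(m+\lambda r)-G(m-\lambda r)\big]\,h(x,z,y),$$

where $m$, $\lambda$ and $r$ are evaluated at $y$. For $y\in K$, the coefficient of $h$ rises continuously and strictly from zero as $\lambda$ rises. At $\lambda=1$ it is bounded below on $K$ by some $\delta_0>0$, because $m$ is bounded there and $r\ge r_0$.

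Fix $\delta\in(0,\delta_0]$ and choose $\lambda(y)$ on $K$ so that the coefficient equals $\delta$. This choice is Borel, and it tends to zero uniformly as $\delta\to0$. The winning probability is now a function of $y$ alone plus $\delta h$, so truthful reporting is an equilibrium, with reports restricted to the sets on which (3) holds. Finally, $d^{el}\ne m(Y)$ whenever $Y\in K$. QED

**Proof of Proposition 1:** Lemma 1 and Fact 1 show that (i) implies (ii).

In an equilibrium in which the voter always observes $Y$, we have $E[d^{el}\mid Y]=m(Y)$ and $W=E\Phi(d^{el})$. By strict convexity, $W>W_m$ unless $d^{el}=m(Y)$ almost surely. Hence (ii) implies (iii). If (i) fails, Lemmas 2 and 3 give a truthful equilibrium of an endorsement protocol that violates (iii), and in which therefore $W>W_m$.

Finally, assume (i) and suppose that the debate is skipped with positive probability. Condition on the qualities, on $\varepsilon$ and on all randomization devices. These determine whether the debate is skipped and, if it is, who is elected. The event $m(Y)>\varepsilon$, however, has conditional probability strictly between zero and one, because $m$ is affine and nonconstant and $\varphi>0$. The inequality in Fact 1 is thus strict, and $W<W_m+\Gamma(h)\le W_m$. QED

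**Proof of Proposition 2i:** Let $h$ be IC, and write $s=-\varphi'(\eta)/\varphi(\eta)$. Since $\int|\varphi'|\le\sqrt{\mathcal I}$, the functions $U_C(x'|\cdot)$ are differentiable with uniformly bounded derivatives. Their supremum $U$, taken over the reports $x'$ in the set on which (3) holds, is therefore Lipschitz. For almost every type, $U(x)=U_C(x|x)$, and the envelope theorem gives $U'(x)=E[hs\mid q_C=x]$. By Fubini's theorem,

$$E[q_Ch]=E[q_CU(q_C)]=E[\tau_C(q_C)U'(q_C)]=E[\tau_C(q_C)\,s\,h].$$

Similarly, $E[q_Ih]=-E[\tau_I(q_I)\,s\,h]$.

Put $\tau=\tau_C(q_C)+\tau_I(q_I)$, $b=\sigma^2/(\sigma^2+v)$ and $M=bD+(1-b)\tau s$. We have shown that $E[Dh]=E[Mh]$ for every IC rule. Rules that depend only on $y$ give $E[M\mid Y]=m(Y)$, and the induced rule gives $W=E[(M-\varepsilon)a]$. Therefore

$$W\le E\Phi(M)\le W_m+\frac{\bar g}2E(M-m(Y))^2\le W_m+\frac{\bar g}2E(M-bY)^2 .$$

Here $M-bY=(1-b)\tau s-b\eta$. Using $E\tau=\sigma^2$, $Es^2=\mathcal I$ and $E[s\eta]=1$, we find

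$$E(M-bY)^2=(1-b)^2\big[\mathcal I\,E\tau^2-\sigma^4/v\big].$$

Since $E\tau^2=\sigma^4+\operatorname{Var}\tau_C(q_C)+\operatorname{Var}\tau_I(q_I)$, this gives (5). QED

**Proof of Proposition 2ii:** Let the qualities be uniform on $[-\frac12,\frac12]$. Let $G$ be a centered logistic distribution with density $g$ and a scale so large that $2\sup g\le G(-1)$. For the moment, let $\eta$ be uniform on $[-1,1]$.

The candidates report points of a finite grid of mesh at most $\delta$ in $[-\frac12,\frac12]$. Let $d'$ be the reported gap. With probability $1-\delta$ the voter acts as follows:

- If $|Y-d'|\le1$, she elects the challenger when $d'>\varepsilon$.
- If $Y>d'+1$, she elects the challenger with probability $G(d')+2g(Y-1)$.
- If $Y<d'-1$, she elects the challenger with probability $G(d')-2g(Y+1)$.

These probabilities lie in $[0,1]$. Integrating over $\eta$ shows that the challenger wins with probability $G(D)$, whatever the reports. With the remaining probability $\delta$, the voter elects the challenger with probability $\frac12+h^*/8$, where $h^*$ is given by (13). The payoff of candidate $i$ of type $x$ thus depends on her report $x'$ only through the term $-\frac\delta8(T_i(x)-T_i(x'))^2$.

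Keep this voting rule, but replace the uniform density by one that satisfies the assumptions of section 2 and lies within $\delta^2$ of it in $L^1$. An equilibrium with commitment exists, as in Step 5 of the proof of Lemma 2. Payoffs have changed by at most $\delta^2$, so every best response satisfies

$$(T_i(x)-T_i(x'))^2\le\delta^2+16\delta .$$

As $\delta\to0$, it follows that $d'\to D$ and $P(|Y-d'|\le1)\to1$, so $W\to W_F$.

The welfare from any fixed voting rule based on $(Y,\varepsilon)$ changes by at most $\delta^2E|D-\varepsilon|$. Hence $W_m$ tends to its value under uniform noise. That value is less than $W_F$, because $Y$ does not determine $D$. Thus $(W-W_m)/(W_F-W_m)\to1$. QED

**Proof of Proposition 3i:** Write $\theta$ for $\theta(q_C,q_I)$. Let $m_w$ and $m_l$ be the expectations of $D$ after the challenger wins and loses. Monotonicity gives $\operatorname{Cov}(D,\theta)>0$, so $m_w>m_l$.

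Consider the rules $h$ that are finite sums of products $\alpha(x)\beta(z)$, where $\alpha$ and $\beta$ are bounded and $E\alpha(q_C)=E\beta(q_I)=0$. These rules leave both candidates indifferent. We claim that the linear map

$$h\mapsto\big(E[h(D-m_w)\theta],\ E[h(D-m_l)(1-\theta)]\big)$$

is onto $\mathbb R^2$.

If not, some $(\kappa_w,\kappa_l)\ne0$ is orthogonal to its range. Since $E[\alpha\beta(D-m_l)]=0$, this means that $E[\alpha\beta Q]=0$ for all such $\alpha$ and $\beta$, where

$$Q(x,z)=\big[(\kappa_w-\kappa_l)(x-z)+\kappa_lm_l-\kappa_wm_w\big]\theta(x,z).$$

The bracket is not identically zero, because $m_w\ne m_l$. Fix $0<z_1<z_2$ in the support of $q_I$. Letting each of $\alpha$ and $\beta$ concentrate near two points shows that $Q(x,z_1)-Q(x,z_2)$ is constant in $x$. The constant is zero, since $\theta(0,z)=0$. But for large $x$ we have $|Q(x,z_1)|>|Q(x,z_2)|$, a contradiction.

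Some such $h$ is therefore positively correlated with $D$ after both outcomes. After centering it given the outcome and rescaling, (14) holds with $K$ equal to the set of the two outcomes. Step 2 of the proof of Lemma 3 now applies. QED

**Proof of Proposition 3ii:** Let the announcements be $\pm1$. The challenger announces $1$ with probability $(1+\alpha(q_C))/2$, and the incumbent with probability $(1+\beta(q_I))/2$. We require $|\alpha|,|\beta|\le1$, and that each of $\alpha(q_C)$ and $\beta(q_I)$ be orthogonal to $1$, $D$, $\theta$ and $D\theta$.

These are four linear conditions on $\beta$. We can therefore choose a nonzero $\beta$ that is constant on each of five cells of positive probability. Having mean zero, it takes at least two values.

Let $T(x)=E\theta(x,q_I)$ and $T_\beta(x)=E[\beta(q_I)\theta(x,q_I)]$. Since $D\theta=2q_C\theta-q_C$, the conditions on $\alpha$ say that it is orthogonal under $p_C$ to $1$, $x$, $T$ and $xT$. Put

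$$A=E[\alpha\beta\theta]=E[\alpha T_\beta],\qquad B=E[\alpha\beta D\theta]=2E[\alpha\,q_CT_\beta].$$

We claim that $\alpha$ can be chosen to give any $(A,B)$ near zero. Otherwise

$$(a_0+a_1x)T_\beta(x)+(b_0+b_1x)T(x)$$

would be affine on $(0,\infty)$ for some coefficients with $(a_0,a_1)\ne0$. Because $x\theta(x,z)=x-z\theta(x,z)$, the function

$$x\mapsto\int\big[(a_0-a_1z)\beta(z)+b_0-b_1z\big]\frac{x}{x+z}\,p_I(z)\,dz$$

would be affine too. It is bounded and tends to zero as $x\to0$, so it would vanish identically. Expanding in powers of $1/x$ shows that all moments of the bracket under $p_I$ would vanish. As the support is bounded, the bracket would be zero almost surely. Two different values of $\beta$ then give two affine functions of $z$ that vanish on sets of positive measure, and hence everywhere. Subtracting them yields $a_0=a_1=0$. This contradiction proves the claim.

Fix a small $A<0$ and take $B=\mu A$, with $\mu\in[m_l,m_w]$. Let $\pi=E\theta$, and let $S$ be the product of the announcements. By the orthogonality conditions, the voter's expectations after a win and after a loss are

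$$d_w(S)=m_w+\frac{SA(\mu-m_w)}{\pi+SA},\qquad d_l(S)=m_l+\frac{SA(m_l-\mu)}{1-\pi-SA}.$$

The difference $G(d_w(1))-G(d_w(-1))$ is zero at $\mu=m_w$ and positive for smaller $\mu$. The difference $G(d_l(1))-G(d_l(-1))$ is zero at $\mu=m_l$ and positive for larger $\mu$. At some intermediate $\mu$ they therefore have a common value $\Delta>0$.

The challenger's winning probability is then a function of the debate's outcome plus $\Delta S/2$. Each announcement has mean zero, so every type of each candidate is indifferent between her two announcements. The strategies form an equilibrium, and it is informative because $\Delta>0$. QED
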